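# The Hellinger shell of the kernel estimate

Claude

*Autonomous unpublished manuscript*

**Summary.** Devroye's halo rule for choosing between two density estimates relies on the fact that the $L_1$ error of the kernel estimate stays within about $n^{-1/2}$ of its mean. We ask which other distances have this property. For the Hellinger metrics $H_p$, $p\ge1$, we show that the error deviates from a nonrandom radius by more than $u$ with probability at most $8\exp(-nu^{\max(2,p)}/96)$. This holds for all densities, dimensions, nonnegative kernels and nonrandom smoothing factors, and the power of $u$ is best possible. We also determine which differentiable $\psi$-divergences satisfy a universal root-$n$ bound of this kind. For standard kernel estimates on the line, the $H_p$ error is always relatively stable if and only if $p\le5/2$. In higher dimensions it is so for every $p$. The results are applied to Hellinger halos.

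*AMS subject classifications:* 62G07, 60E15, 62G20.

*Key words:* Density estimation, kernel estimate, Hellinger distance, concentration, relative stability, model selection.

## 1. Problem statement

Devroye (1989) chooses between a special estimate $t_n$, designed for a target class $T$, and a kernel estimate $g_n$. He draws an $L_1$ ball, or halo, around $t_n$, and keeps $t_n$ when $g_n$ falls inside. The halo can be made tight because $g_n$ is confined to a thin shell around the true density: its $L_1$ error fluctuates by $O(n^{-1/2})$, whatever the density and the smoothing factor (Devroye, 1988, 1991). He remarks in passing that the Hellinger metrics would serve equally well. This presupposes an answer to a question that does not seem to have been raised. *Is the shell still thin when the metric is changed?*

The $L_1$ argument does not carry over. Replacing one observation moves $g_n$ by at most $2/n$ in $L_1$, but by as much as $\sqrt{2/n}$ in the Hellinger distance $H_2$, so the bounded difference inequality gives nothing. Nor is it enough to control $H_2^2$ to within $n^{-1/2}$. That locates $H_2$ only to within $n^{-1/4}$, far more than the usual radius $n^{-2/5}$. The difficulty is that the square root is steep where $g_n$ is small, and we assume nothing about that region.

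The answer is nevertheless yes. The thickness of the $H_p$ shell is $O(n^{-1/2})$ for $p\le2$ and $O(n^{-1/p})$ for $p>2$, with absolute constants (Theorem 1). For a differentiable divergence, a two-cell estimate already gives the largest possible variance up to an absolute factor (Theorem 2). Whether the shell is thin compared with its radius is a separate matter, and on the line the answer changes at $p=5/2$ (Theorem 3).

Earlier work on the Hellinger error of the kernel estimate mostly concerns its mean under smoothness conditions; see Kanazawa (1993) and Birgé, Magalhães and Massart (2015). The closest deviation inequalities known to us are for multinomial frequencies. Agrawal (2022) proves concentration of the empirical relative entropy about its mean, with bounds that involve the number of cells. Mourtada (2025) bounds the Hellinger error from above with high probability. These proofs use the disjointness of the cells, whereas kernels overlap and take values on many scales.

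Our proof uses Marton's (1996) sequential coupling and conditional transport cost, which Gozlan, Herry and Peccati (2020) developed for point processes. It also uses Shearer's inequality, which Gavinsky, Lovett, Saks and Srinivasan (2015) applied to tail bounds for sums with overlapping dependence. The split of a divergence into two monotone parts appears in Agrawal (2022). The new step is a transport inequality for the square root of a weighted sum (Lemma 2). We apply it with a different coupling at each point $x$, revealing the largest contributions to $g_n(x)$ first. No attempt is made to optimize the constants.

## 2. Definitions

Let $X_1,X_2,\dots$ be iid with density $f$ and law $\mu$ on $\mathbb R^d$, and let $\mu_n$ be the empirical measure. For $p\ge1$ and nonnegative integrable $g,t$, put

$$H_p(g,t)=\Big(\int|g^{1/p}-t^{1/p}|^p\Big)^{1/p},\qquad s=\max(2,p).$$

Between densities, $H_p\le2$. The bounds $|a-b|^p\le|a^p-b^p|\le p|a-b|\max(a,b)^{p-1}$ for $a,b\ge0$, and Hölder's inequality, give for every Borel set $B$

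$$H_p^p(g,t)\le\int|g-t|,\qquad \int_B|g-t|\le p\,H_p(g,t)\Big(\int_B(g+t)\Big)^{1-1/p}.\tag{1}$$

A *smoothing estimate* has the form

$$g_n(x)=\frac1n\sum_{i=1}^nk(x,X_i),$$

where $k\ge0$ is a nonrandom measurable function, possibly depending on $n$, with $\int k(x,y)\,dx=1$ for all $y$. Histograms and kernel estimates with nonnegative kernels are included. The Poissonized version is $\tilde g_n=n^{-1}\sum_{i\le N}k(\cdot,X_i)$, where $N$ is Poisson with mean $n$ and independent of the data.

A *standard kernel estimate* has $k(x,y)=K_h(x-y)=h^{-d}K((x-y)/h)$ with nonrandom $h\to0$ and $nh^d\to\infty$. Here $K$ is a bounded symmetric density that vanishes outside the unit ball and is bounded away from zero near the origin. We write $f_h=f*K_h$. For such estimates $E\int|g_n-f|\to0$ for every $f$ (Devroye, 1983), and hence $EH_p(g_n,f)\to0$.

The *$H_p$ halo estimate* with radius $q_n$ is

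$$f_n=\begin{cases}t_n&\text{if }H_p(t_n,g_n)\le q_n,\\ g_n&\text{otherwise,}\end{cases}$$

where $t_n$ takes its values in a class $T$ of densities. Following Devroye (1989), we call it *asymptotically optimal* if $EH_p(f_n,f)\sim EH_p(t_n,f)$ for all $f\in T$, and $EH_p(f_n,f)\sim EH_p(g_n,f)$ for all other densities.

The letters $c,C$ denote positive constants that may change from line to line.

## 3. The main theorems

**Lemma 1. The basic inequality.** *Let $F:\mathbb R^d\times[0,\infty)\to[0,\infty)$ be measurable, with $F(\cdot,0)\in L_p$ and $|F(x,v)-F(x,w)|\le|v-w|$. Assume that $F(x,\cdot)$ is nondecreasing for all $x$, or nonincreasing for all $x$. For a smoothing estimate $g_n$, put*

$$Y(g)=\Big(\int F\big(x,g^{1/p}(x)\big)^p\,dx\Big)^{1/p},\qquad r=\big(EY^p(\tilde g_n)\big)^{1/p}.$$

*Then for all $u>0$, with $u\le2$ if $p<2$,*

$$P(|Y(g_n)-r|>u)\le4e^{-nu^s/24}.$$

The proof is in Sections 6.1–6.3.

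**Theorem 1. The Hellinger shell.** *Let $c_p=48$ for $p\ge2$ and $c_p=96$ for $1\le p<2$.*

*A. Let $g_n$ be a smoothing estimate, let $t$ be a density, and put $\rho_n=(EH_p^p(\tilde g_n,t))^{1/p}$. For all $f$, $n$ and $u>0$,*

$$P\big(|H_p(g_n,t)-\rho_n|>u\big)\le8e^{-nu^s/c_p}.\tag{2}$$

*In particular,*

$$E|H_p(g_n,t)-\rho_n|^s\le\frac{300}n,\qquad \operatorname{Var}H_2(g_n,t)\le\frac{150}n.\tag{3}$$

*B. The power $s$ in (2) cannot be lowered, whatever the constants. Indeed, for every standard kernel estimate, every $f$ and $t=f$, we have $\rho_n\to0$ and*

$$\liminf_{n\to\infty}\frac1n\log P\big(H_p(g_n,f)\ge u\big)\ge-16u^s\qquad(0<u<1/4).$$

**Proof.** Apply Lemma 1 to $F_\pm(x,v)=(v-t^{1/p}(x))_\pm$, and call the resulting quantities $Y_\pm$ and $r_\pm$. Then $H_p^p(g_n,t)=Y_+^p+Y_-^p$ and $\rho_n^p=r_+^p+r_-^p$. The triangle inequality in $\ell_p$ gives

$$|H_p(g_n,t)-\rho_n|\le2^{1/p}\max_\pm|Y_\pm-r_\pm|.$$

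Since $24\cdot2^{s/p}\le c_p$, this proves (2) for $u\le2$. For $u>2$ the event is empty, because $\rho_n\le2$. Integrating the tail gives $E|H_p(g_n,t)-\rho_n|^s\le c_p(1+\log8)/n$, which implies (3).

In part B, $\rho_n\to0$ follows from (3) and consistency. For a half-space $A$, let $A^h$ be its closed $h$-neighborhood.

If $p\ge2$, choose $A$ with $\mu(A)=u^p$. With probability $(1-u^p-o(1))^n$ there are no data in $A^h$. Then $g_n=0$ on $A$, so $H_p(g_n,f)\ge u$.

If $p<2$, choose $A$ with $\mu(A)=1/2$. Since $\int_{A^h}g_n\ge\mu_n(A)$, the event $\mu_n(A)\ge1/2+2u$ and (1) imply

$$3H_p(g_n,f)\ge\int|g_n-f|\ge4u-o(1).$$

The large deviation rate of this binomial event is the relative entropy of Bernoulli$(1/2+2u)$ with respect to Bernoulli$(1/2)$, which is at most $16u^2$. ∎

Devroye (1989) also mentions distances based on the Kullback–Leibler number. Let $\psi:[0,\infty)\to[0,\infty)$ be convex and continuous, continuously differentiable on $(0,\infty)$, and zero exactly at $1$. For a strictly positive density $t$, put $D_\psi(g,t)=\int t\,\psi(g/t)$. Define

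$$L(\psi)=\sup_{v>0,\ v\ne1}\frac{v\,\psi'(v)^2}{\psi(v)},\qquad V(\psi)=\sup\ n\operatorname{Var}\sqrt{D_\psi(g_n,t)}.$$

The second supremum is over all $n$, $f$, $t>0$ and smoothing estimates. The variance counts as infinite if $ED_\psi=\infty$.

**Theorem 2. The divergences with a thin shell.** *For every such $\psi$,*

$$L(\psi)/4\le V(\psi)\le150\,L(\psi).$$

*If $L=L(\psi)<\infty$ and $\rho_n^2=ED_\psi(\tilde g_n,t)$, then for all $u>0$,*

$$P\Big(\big|\sqrt{D_\psi(g_n,t)}-\rho_n\big|>u\Big)\le8e^{-nu^2/(48L)}.$$

**Proof.** Let $L<\infty$. Differentiation shows that $v\mapsto\sqrt{t(x)\psi(v^2/t(x))/L}$ is 1-Lipschitz. It decreases to zero at $v=\sqrt{t(x)}$ and increases afterwards. Split it there into two monotone functions and argue as in Theorem 1 with $p=2$. This gives both upper bounds.

For the lower bound, fix $v>0$ with $v\ne1$, and a small $\tau>0$. Take a set $A$ with $\int_At=\tau$, and take $f$ with $\mu(A)=v\tau$. Let $k(\cdot,y)$ be $t$ conditioned on $A$ or on $A^c$, whichever contains $y$. Then $D_\psi(g_n,t)=\phi(\mu_n(A))$, where

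$$\phi(w)=\tau\psi\Big(\frac w\tau\Big)+(1-\tau)\psi\Big(\frac{1-w}{1-\tau}\Big).$$

By the delta method and the lower semicontinuity of the variance under convergence in law,

$$V(\psi)\ge\frac{v\tau(1-v\tau)\,\phi'(v\tau)^2}{4\phi(v\tau)}.$$

Since $\psi(1)=\psi'(1)=0$, the right-hand side tends to $v\psi'(v)^2/(4\psi(v))$ as $\tau\to0$. ∎

Thus the Jensen–Shannon metric, for which $\psi'(v)=\log(2v/(1+v))$, has a thin shell. So does Le Cam's metric, for which $\psi(v)=(v-1)^2/(v+1)$. The Kullback–Leibler and $\chi^2$ divergences have $L=\infty$, so they admit no such bound uniformly in $f$ and $t$.

We now compare the thickness of the shell with its radius. The error is called *relatively stable* if $H_p(g_n,f)/EH_p(g_n,f)\to1$ in probability. The case $p=1$ is due to Devroye (1988).

**Theorem 3. Relative stability.** *Let $g_n$ be a standard kernel estimate.*

*A. If $d\ge2$ or $p\le5/2$, then for every density $f$ we have $n^{1/s}EH_p(g_n,f)\to\infty$, and the error is relatively stable.*

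*B. Let $d=1$, $p>5/2$ and $h=n^{-1/5}$, and let $f(x)=630x^4(1-x)^4$ on $[0,1]$. Then for every $M$,*

$$\liminf_{n\to\infty}P\big(H_p(g_n,f)>M\,EH_p(g_n,f)\big)>0.$$

Part B is proved in Section 4 and part A in Section 6.4. With Theorem 1 in hand, Devroye's analysis of the halo goes through in every Hellinger metric.

**Theorem 4. Hellinger halos.** *Let $g_n$ be a standard kernel estimate, let $T$ be closed in $L_1$, and put $R_n(T)=\sup_{f\in T}EH_p(g_n,f)$. Suppose that $q_n\to0$ and that, for some $u_n,v_n>0$,*

$$q_n\ge R_n(T)+(300/n)^{1/s}+u_n+v_n.$$

*Then $EH_p(f_n,f)\sim EH_p(g_n,f)$ for every $f\notin T$, while for $f\in T$,*

$$|EH_p(f_n,f)-EH_p(t_n,f)|\le16e^{-nu_n^s/c_p}+2P\big(H_p(t_n,f)>v_n\big).$$

*Hence $f_n$ is asymptotically optimal if this bound is $o(EH_p(t_n,f))$ for each $f\in T$.*

**Proof.** Use Theorem 1 with $t=f$. If $f\in T$, then $\rho_n\le R_n(T)+(300/n)^{1/s}$ by (3). So $g_n$ is selected only if $H_p(g_n,f)>\rho_n+u_n$ or $H_p(t_n,f)>v_n$. All errors lie in $[0,2]$, and the bound follows.

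If $f\notin T$, then $\delta=\inf_{t\in T}H_p(t,f)>0$ by (1). Selecting $t_n$ requires $H_p(g_n,f)\ge\delta-q_n$, which has exponentially small probability by (2). This is negligible, because (1) and Theorem 3A with $p=1$ give $\sqrt n\,EH_p(g_n,f)\to\infty$. ∎

## 4. Example: An error governed by a few observations

We prove Theorem 3B. The first step is to show that

$$n\,EH_p^p(g_n,f)=O(1).\tag{4}$$

By symmetry it suffices to integrate over $[-h,1/2]$. On $[-h,2h]$ we have $E|g_n^{1/p}-f^{1/p}|^p\le f_h+f\le Ch^4$. This interval contributes $O(h^5)=O(1/n)$.

For $2h\le x\le1/2$, Taylor's formula gives $|f_h(x)-f(x)|\le Ch^2x^2$. Rosenthal's inequality states that

$$E\Big|\sum Z_i\Big|^p\le C\Big(\Big(\sum EZ_i^2\Big)^{p/2}+\sum E|Z_i|^p\Big)$$

for independent centered $Z_i$ and $p\ge2$. Since $nh=h^{-4}$, it yields

$$E|g_n(x)-f_h(x)|^p\le C\big((xh)^{2p}+x^4h^{4p-4}\big)\le C(xh)^{2p}.$$

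Also $|g_n^{1/p}-f^{1/p}|\le|g_n-f|f^{1/p-1}$ and $f(x)\ge cx^4$. The contribution of $[2h,1/2]$ is therefore at most

$$Ch^{2p}\int_{2h}^\infty x^{4-2p}\,dx=O(h^5),$$

because $p>5/2$. This proves (4).

Now fix $R>1$. The probability that $[0,Rh]$ contains no data tends to $e^{-126R^5}>0$. On that event $g_n=0$ on $[0,(R-1)h]$, so

$$nH_p^p(g_n,f)\ge n\mu([0,(R-1)h])\to126(R-1)^5.$$

By (4), $R$ can be chosen so that this limit exceeds $M^p\sup_nn(EH_p(g_n,f))^p$. ∎

## 5. A case study: The normal family

Let $T$ be the class of normal densities on the line. Let $t_n$ be the normal density with the sample mean $\bar X$ and the sample variance $\hat\sigma^2$. Let $g_n$ have kernel $K(x)=\frac{15}{16}(1-x^2)_+^2$ and the data-based smoothing factor $h=a\hat\sigma n^{-1/5}$, where $a>0$ is fixed. Let $g_{n0}$ be the same estimate with $h_0=an^{-1/5}$, and let $r_n$ be its expected $H_2$ error for a standard normal sample.

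The $L_1$ counterpart of the next theorem (Devroye, 1989, Theorem 5) assumes $E|\hat\sigma-\sigma|=o(n^{-2/5})$. No condition on $f$ is needed here.

**Theorem 5. The normal class.** *Let $q_n=r_n+w_n$, where $0<w_n\to0$ and $nw_n^2/\log n\to\infty$. Then the $H_2$ halo estimate is asymptotically optimal.*

**Proof.** Both $t_n$ and $g_n$ are translation equivariant. Choose a translate of $f$ at $L_1$ distance $1/n$ from $f$. The laws of the two samples are within $1/2$ in total variation, so the $L_1$ risks of any estimate at the two densities add up to at least $1/(2n)$. For an equivariant estimate these risks are equal. By (1), both $t_n$ and $g_n$ therefore have expected $H_2$ error at least $1/(12n)$. It suffices to show that the wrong one is selected with probability $o(1/n)$.

Let $f$ be normal, and standard without loss of generality. Suppose that $|\hat\sigma-1|\le1/2$. Since $H_2^2$ is jointly convex and $\sqrt K$ is Lipschitz with compact support,

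$$H_2(g_n,g_{n0})\le H_2(K_h,K_{h_0})\le C|\hat\sigma-1|.$$

Also $H_2(t_n,f)\le C(|\bar X|+|\hat\sigma-1|)$. For large $n$, selecting $g_n$ thus requires

$$H_2(g_{n0},f)>r_n+w_n/2\qquad\text{or}\qquad|\bar X|+|\hat\sigma-1|>cw_n.$$

By Theorem 1 and the normal and chi-square tail bounds, these events have probability at most $Ce^{-cnw_n^2}=o(1/n)$.

Let $f$ be nonnormal. Its distribution function $\Psi$ is at uniform distance $\delta>0$ from the set of normal distribution functions. Let $\Psi_n$, $G_n$ and $\Phi_n$ be the distribution functions of $\mu_n$, $g_n$ and $t_n$. We have $G_n(x-h)\le\Psi_n(x)\le G_n(x+h)$. If $t_n$ is selected, (1) therefore gives

$$\sup|\Psi_n-\Phi_n|\le3q_n+h/\hat\sigma=3q_n+an^{-1/5}\to0.$$

For large $n$ this forces $\sup|\Psi_n-\Psi|\ge\delta/2$. By the Dvoretzky–Kiefer–Wolfowitz inequality, that event has probability at most $Ce^{-n\delta^2/2}$. ∎

## 6. Appendix: The proofs of Lemma 1 and Theorem 3A

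### 6.1. Transporting the square root of a weighted sum

Let $P_0$ be the law on $\{0,1\}^m$ of independent Bernoulli variables with means $\alpha_j\in(0,1)$, and let $Q$ be another law on $\{0,1\}^m$. For a set $B$ of indices, $I(B)$ denotes the relative entropy of the $B$-marginal of $Q$ with respect to that of $P_0$. Put $I=I(\{1,\dots,m\})$ and, for $z\in[0,\infty)^m$,

$$I_z=\int_0^\infty I(\{j:z_j>v\})\,dv.$$

The relative entropy of Bernoulli$(\beta)$ with respect to Bernoulli$(\alpha)$ is written $\operatorname{kl}(\beta,\alpha)$.

**Lemma 2.** *Let $Q$ have full support. For each $z$ there is a coupling $(\xi,\eta)$ of $P_0$ and $Q$ such that $S=\sum z_j\xi_j$, $S'=\sum z_j\eta_j$ and $\Delta=|\sqrt S-\sqrt{S'}|$ satisfy*

$$E\big[E(\Delta\mid\xi)^2\big]\le24I_z,\qquad E\big[E(\Delta\mid\eta)^2\big]\le24I_z,\tag{5}$$

$$E|S-S'|\le\sqrt{2I_z\,ES}+\tfrac43I_z.\tag{6}$$

**Proof.** *The coupling.* Relabel so that $z_1\ge\dots\ge z_m$, and put $z_{m+1}=0$. Let $U_1,\dots,U_m$ be independent and uniform on $[0,1]$, and let $\mathcal F_j=\sigma(U_1,\dots,U_j)$. Set

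$$\xi_j=1\{U_j\le\alpha_j\},\qquad\eta_j=1\{U_j\le\beta_j\}.$$

Here $\beta_j\in(0,1)$ is the $Q$-probability that coordinate $j$ equals one, given that the earlier coordinates are $\eta_1,\dots,\eta_{j-1}$. Put $\kappa_j=\operatorname{kl}(\beta_j,\alpha_j)$. The chain rule and summation by parts give

$$E\sum_jz_j\kappa_j=\sum_j(z_j-z_{j+1})\,I(\{1,\dots,j\})=I_z.\tag{7}$$

We prove both parts of (5) at once. Let $(\omega,\omega',a,b)$ stand for either $(\xi,\eta,\alpha,\beta)$ or $(\eta,\xi,\beta,\alpha)$, and put

$$W=\sum z_j\omega_j,\qquad W'=\sum z_j\omega_j',\qquad e_j=1\{\omega_j\ne\omega_j'\},$$

$$\delta_j=|a_j-b_j|,\qquad\nu_j=a_j(1-a_j),\qquad\gamma_j=\frac{\delta_j^2}{\max(\delta_j,\nu_j)}.$$

The last three quantities are $\mathcal F_{j-1}$-measurable. Moreover $E(\omega_j\mid\mathcal F_{j-1})=a_j$ and $E(e_j\mid\mathcal F_{j-1})=\delta_j$.

Let $\mathcal G_j$ be generated by $\omega_j$ and all $U_i$ with $i\ne j$. In both cases the whole vector $\omega$ is $\mathcal G_j$-measurable. Given $\mathcal G_j$, the variable $U_j$ is uniform on $[0,a_j]$ if $\omega_j=1$, and on $(a_j,1]$ otherwise. Hence

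$$\pi_j:=E(e_j\mid\mathcal G_j)=\omega_j\frac{(a_j-b_j)_+}{a_j}+(1-\omega_j)\frac{(b_j-a_j)_+}{1-a_j}.\tag{8}$$

*The entropy of one step.* We have

$$\kappa_j=\int_{\alpha_j}^{\beta_j}\frac{\beta_j-y}{y(1-y)}\,dy,\qquad y(1-y)\le\nu_j+|y-a_j|.$$

The weight $|\beta_j-y|$ has mass $\delta_j^2/2$ on the interval of integration, and the weighted mean of $|y-a_j|$ is at most $2\delta_j/3$. By Jensen's inequality,

$$\kappa_j\ge\frac{\delta_j^2}{2\nu_j+4\delta_j/3}\ge\frac3{10}\gamma_j.\tag{9}$$

With $a=\alpha$, the first inequality gives $\delta_j\le\sqrt{2\alpha_j\kappa_j}+\frac43\kappa_j$. Since $E|S-S'|\le E\sum z_j\delta_j$, the Cauchy–Schwarz inequality and (7) prove (6).

*Four kinds of indices.* Let $J$ be the first index with $\omega_J=1$, or $m+1$ if there is none. Divide the indices with $z_j>0$ as follows:

- $\Lambda_1$: $\delta_j>\nu_j$;
- $\Lambda_2$: $\delta_j\le\nu_j$ and $b_j\le a_j$;
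- $\Lambda_3$: $\delta_j\le\nu_j$, $b_j>a_j$ and $j\le J$;
- $\Lambda_4$: $\delta_j\le\nu_j$, $b_j>a_j$ and $j>J$.

The class of $j$ is determined by $\mathcal F_{j-1}$. Put

$$A_l=\sum_{\Lambda_l}z_je_j,\qquad\Gamma_l=E\sum_{\Lambda_l}z_j\gamma_j.$$

We have $A_2\le W$ and $W-A_1-A_2\le W'\le W+A_1+A_3+A_4$. Therefore

$$\Delta\le\sqrt{A_1}+\frac{A_2}{\sqrt W}+\sum_{\Lambda_3}\sqrt{z_j}\,e_j+\frac{A_4}{2\sqrt W}.\tag{10}$$

If $W=0$, then $A_2=0$ and $\Lambda_4$ is empty, and the two fractions are read as zero.

We bound the $L_2$ norm of the conditional expectation of each term given $\omega$. For the first term it is at most $\sqrt{EA_1}=\sqrt{\Gamma_1}$.

In the other three terms the coefficient of $e_j$ is $\mathcal G_j$-measurable. Replacing $e_j$ by $\pi_j$ thus leaves their conditional expectations given $\omega$ unchanged, and it suffices to bound their $L_2$ norms after this replacement. For $l=2,3,4$, put

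$$Z_l=\Big(\sum_{\Lambda_l}z_j\omega_j\delta_j^2/a_j^2\Big)^{1/2}.$$

Conditioning on $\mathcal F_{j-1}$ and the Cauchy–Schwarz inequality give, respectively,

$$EZ_l^2=E\sum_{\Lambda_l}z_j\delta_j^2/a_j\le\Gamma_l,\qquad\sum_{\Lambda_l}z_j\omega_j\delta_j/a_j\le\sqrt W\,Z_l.\tag{11}$$

By (8) and (11), the second term becomes at most $Z_2$, so its norm is at most $\sqrt{\Gamma_2}$.

On $\Lambda_3\cup\Lambda_4$, formula (8) can be written as

$$\pi_j=\frac{\omega_j\delta_j}{a_j}-\zeta_j,\qquad\zeta_j=\frac{\delta_j(\omega_j-a_j)}{\nu_j}.$$

The $\zeta_j$ are martingale differences, with conditional variance $\gamma_j$ for these indices.

At most one index in $\Lambda_3$ has $\omega_j=1$. So the third term becomes $Z_3-\sum_{\Lambda_3}\sqrt{z_j}\,\zeta_j$, whose norm is at most $2\sqrt{\Gamma_3}$.

Since $W\ge z_J$, the fourth term becomes at most $(Z_4+|M|)/2$, where

$$M=\sum_{\Lambda_4}\frac{z_j}{\sqrt{z_J}}\,\zeta_j.$$

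This is where the ordering is used. For $j\in\Lambda_4$, the number $z_J$ is determined by $\mathcal F_{j-1}$ and is at least $z_j$. Thus $M$ is a sum of martingale differences with $EM^2\le\Gamma_4$, and the fourth norm is at most $\sqrt{\Gamma_4}$.

Collecting the four bounds and using (7) and (9),

$$E\big[E(\Delta\mid\omega)^2\big]\le\big(\sqrt{\Gamma_1}+\sqrt{\Gamma_2}+2\sqrt{\Gamma_3}+\sqrt{\Gamma_4}\big)^2\le7\sum_l\Gamma_l\le\frac{70}3I_z.\qquad∎$$

### 6.2. Integration over $x$

**Lemma 3.** *Let $k_1,\dots,k_m$ be densities, let $\sum\alpha_j=n$, and put $g^\omega=n^{-1}\sum\omega_jk_j$ for $\omega\in\{0,1\}^m$. Let $Y$ and $u$ be as in Lemma 1, and put $r(Q)=(E_QY^p(g^\omega))^{1/p}$. Then each of the events*

$$\{Y(g^\omega)>r(P_0)+u\},\qquad\{Y(g^\omega)<r(P_0)-u\}$$

*has $P_0$-probability at most $e^{-nu^s/24}$.*

**Proof.** Let $Q$ have full support, and put $d_j=I(\{1,\dots,j\})-I(\{1,\dots,j-1\})$. The chain rule and the convexity of $\operatorname{kl}(\cdot,\alpha_j)$ give $I(B)\le\sum_{j\in B}d_j$ for every $B$. Hence $I_z\le\sum z_jd_j$. With $z(x)=(k_1(x),\dots,k_m(x))$, we obtain Shearer's inequality in the form

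$$\int I_{z(x)}\,dx\le\sum_jd_j=I.\tag{12}$$

At each $x$, use the coupling of Lemma 2 for $z(x)$. It depends on $x$ only through the ordering of the $k_j(x)$, so everything is measurable in $x$. In the notation of that proof,

$$F\big(x,(W/n)^{1/p}\big)\le F\big(x,(W'/n)^{1/p}\big)+n^{-1/p}|S^{1/p}-S'^{1/p}|.$$

Take conditional expectations given $\omega$, and then the $L_p$ norm with respect to the product of Lebesgue measure and the underlying probability. Doing so for both choices of $\omega$ gives

$$|r(Q)-r(P_0)|\le n^{-1/p}\max_{\omega\in\{\xi,\eta\}}\Big\|E\big(|S^{1/p}-S'^{1/p}|\ \big|\ \omega\big)\Big\|_p.\tag{13}$$

If $p\ge2$, then $|S^{1/p}-S'^{1/p}|\le\Delta^{2/p}$. By Jensen's inequality, (5) and (12), the norm in (13) is at most $(24I)^{1/p}$.

If $p<2$, put $\theta=2-2/p$. Hölder's inequality, applied to the integral of $v^{-\theta/2}$ between $S$ and $S'$, gives

$$|S^{1/p}-S'^{1/p}|\le\frac{2^\theta}p\,\Delta^\theta|S-S'|^{1-\theta}.$$

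The constant satisfies $2^\theta/p=2^{\theta-1}(2-\theta)\le(e/2)^{1-\theta}$. By (6) and (12),

$$\int E|S-S'|\,dx\le\sqrt{2nI}+4I/3.$$

Apply Hölder's inequality conditionally, and then again with $1/p=\theta/2+(1-\theta)$. When $I\le n$, the norm in (13) is at most

$$(24I)^{\theta/2}\Big(\frac e2\Big(\sqrt2+\frac43\Big)\sqrt{nI}\Big)^{1-\theta}\le\sqrt{24I}\;n^{1/p-1/2}.$$

We have shown that

$$|r(Q)-r(P_0)|^s\le24I/n\qquad\text{if }p\ge2\text{ or }I\le n.\tag{14}$$

This extends to arbitrary $Q$ on applying it to $(1-\varepsilon)Q+\varepsilon P_0$ and letting $\varepsilon\to0$.

Let $A$ be either event in the statement, with $P_0(A)>0$, and take $Q=P_0(\cdot\mid A)$. Then $I=-\log P_0(A)$ and $|r(Q)-r(P_0)|\ge u$. If (14) applies, it gives $I\ge nu^s/24$. Otherwise $p<2$, so $u\le2$ and $I>n\ge nu^2/24$. ∎

### 6.3. The proof of Lemma 1

We first show that the two bounds of Lemma 3 hold for $Y(\tilde g_n)$, with center $r$. Note that $|Y(g)-Y(g')|^p\le\int|g-g'|$ by (1).

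Suppose that $k(\cdot,X_1)$ takes finitely many values $k_l$, with probabilities $\lambda_l>0$. Then $n\tilde g_n=\sum N_lk_l$, where the $N_l$ are independent Poisson variables with means $n\lambda_l$. If we replace them by independent binomial $(M,n\lambda_l/M)$ variables with $M>n$, Lemma 3 applies. As $M\to\infty$, the values of $Y$ converge in law. The centers converge too, because $Y^p(g)\le C(1+\int g)$ has bounded second moments. The events in question are defined by strict inequalities, so the bounds pass to the limit.

For general $k$, fix a sequence that is $L_1$-dense in the set of densities. Replace $k(\cdot,y)$ by the nearest of its first $\ell$ members, say $k^{(\ell)}(\cdot,y)$. By dominated convergence,

$$E\int|\tilde g_n^{(\ell)}-\tilde g_n|\le E\int|k^{(\ell)}(x,X_1)-k(x,X_1)|\,dx\to0.$$

Thus $Y(\tilde g_n^{(\ell)})\to Y(\tilde g_n)$ in $p$-th mean, and the bounds again pass to the limit.

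Finally, let $\mathcal E_j$ be the event $Y\big(n^{-1}\sum_{i\le j}k(\cdot,X_i)\big)>r+u$. Since $F$ is monotone, so is $P(\mathcal E_j)$ as a function of $j$. A Poisson variable with integer mean $n$ has median $n$ (see Choi, 1994), so $P(N\ge n)$ and $P(N\le n)$ are both at least $1/2$. Hence

$$P(\mathcal E_n)\le2P(\mathcal E_N)\le2e^{-nu^s/24}.$$

The lower tail is treated in the same way. ∎

### 6.4. The proof of Theorem 3A

Put $\sigma_n=(EH_p^p(g_n,f))^{1/p}$. Since $s\ge p$ and $s\ge2$, (3) shows that both $\sigma_n-EH_p(g_n,f)$ and the standard deviation of $H_p(g_n,f)$ are $O(n^{-1/s})$. It therefore suffices to prove that $n^{1/s}\sigma_n\to\infty$.

*The variation.* Let $x$ be a Lebesgue point with $f(x)>0$. By Lindeberg's theorem and the delta method, $\sqrt{nh^d}\,(g_n^{1/p}(x)-f_h^{1/p}(x))$ tends in law to a centered normal variable $Z_x$ with variance $p^{-2}f(x)^{2/p-1}\int K^2$.

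Replacing $f_h^{1/p}(x)$ by $f^{1/p}(x)$ adds a nonrandom shift. Pass to subsequences along which the shift converges in $[-\infty,\infty]$, and use $E|Z_x+b|^p\ge E|Z_x|^p$ for real $b$. This shows that the lower limit of the $p$-th absolute moments is at least $E|Z_x|^p$. By Fatou's lemma,

$$\liminf_{n\to\infty}\,(nh^d)^{p/2}\sigma_n^p\ge c\int_{f>0}f^{1-p/2}>0.\tag{15}$$

Since $h\to0$, this settles the case $p\le2$.

*The case $d=1$ and $2<p\le5/2$.* Suppose that $n\sigma_n^p$ is bounded along a subsequence, and work along it. By (15), $h\ge cn^{2/p-1}$.

Let $B$ be an open interval, possibly the whole line. Let $\varphi$ be smooth, compactly supported in $B$, and bounded by one in absolute value. By Taylor's formula, (1) and Hölder's inequality,

$$h^2\Big|\frac12\int y^2K(y)\,dy\int\varphi''f+o(1)\Big|=\Big|\int\varphi\,(f_h-f)\Big|\le p\,\sigma_n\Big(\int_B(f_h+f)\Big)^{1-1/p}.\tag{16}$$

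A density is not almost everywhere affine, so $\int\varphi''f\ne0$ for some $\varphi$. Hence $h\le Cn^{-1/(2p)}$. The two bounds on $h$ are incompatible for $p<5/2$.

For $p=5/2$ they show that $h$ is of exact order $n^{-1/5}$. Then $(nh)^{p/2}$ is of order $n$, and (15) gives

$$\int_{f>0}f^{-1/4}<\infty.\tag{17}$$

Also $\sigma_n=O(h^2)$, so (16) gives $|\int\varphi''f|\le C\mu(B)^{3/5}$, with $C$ independent of $\varphi$ and $B$. The distributional derivative $f''$ is thus a finite signed measure, and

$$|f''|(B)\le C\mu(B)^{3/5}.$$

It has no atoms, so $f$ has a continuously differentiable version, which we use from now on.

The open set $\{f>0\}$ has finite Lebesgue measure by (17), because $f+f^{-1/4}\ge1$ there. After a translation, one of its components is $(0,b)$. Since $f\ge0$, we have $f(0)=f'(0)=0$. For $0<x<b$, the maximum $f^*(x)$ of $f$ on $[0,x]$ therefore satisfies

$$f^*(x)\le x\,|f''|\big((0,x)\big)\le Cx\,\big(xf^*(x)\big)^{3/5}.$$

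This gives $f(x)\le Cx^4$ on $(0,b)$, which contradicts (17).

*The case $d\ge2$ and $p>2$.* Let $B(x,r)$ denote a closed ball, and put

$$m(x,r)=n\mu(B(x,rh)),\qquad\mathcal R(x)=nE\int_{B(x,2h)}|g_n^{1/p}-f^{1/p}|^p.$$

We claim that there is a constant $c_0=c_0(K,p,d)>0$ such that, for $n\ge2$,

$$m(x,2)=1\quad\Longrightarrow\quad\mathcal R(x)\ge c_0.\tag{18}$$

If $m(x,2)=1$, then $B(x,2h)$ contains no data with probability $(1-1/n)^n\ge1/4$. In that event $g_n=0$ on $B(x,h)$. Hence $m(x,1)\le4\mathcal R(x)$.

Choose an integer $\ell$ such that $K$ is bounded away from zero on $B(0,3/\ell)$. Let $1\le r\le2$ and $y\in B(x,(r+1/\ell)h)$. The set $B(x,rh)\cap B(y,3h/\ell)$ contains a ball of radius $h/\ell$, so $K_h(\cdot-y)$ gives mass at least $c$ to $B(x,rh)$. Together with $g_n\le2^{p-1}(f+|g_n^{1/p}-f^{1/p}|^p)$, this yields

$$c\,m(x,r+1/\ell)\le nE\int_{B(x,rh)}g_n\le2^{p-1}\big(m(x,r)+\mathcal R(x)\big).$$

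Starting from $r=1$ and iterating $\ell$ times, we get $1=m(x,2)\le C\mathcal R(x)$. This proves (18).

Now fix an integer $M$, and take $M$ Lebesgue points at which $f>0$, with distinct second coordinates. For large $n$, $m(\cdot,2)>1$ at each of them, because $nh^d\to\infty$. The function $m(\cdot,2)$ is continuous and vanishes at infinity. We can therefore move each point parallel to the first axis until $m(\cdot,2)=1$. For large $n$, the balls of radius $2h$ around the new points are disjoint. By (18), $\liminf n\sigma_n^p\ge c_0M$, and $M$ is arbitrary. ∎
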